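\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\Lexp}{L^{\mathrm{exp}}}
\newcommand{\Lwhp}{L^{\mathrm{whp}}}
\newcommand{\suc}{\operatorname{succ}}
\newcommand{\CR}{\textsf{Contention Resolution}}
\newcommand{\LocalClock}{\textsf{LocalClock}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\title{Contention Resolution with Local Clocks,\\ With and Without Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study acknowledgment-based \CR{} with local clocks. An unknown number $n$ of identical parties wake up at adversarial times, and each must be the only one to attempt a shared resource in some slot. Cai, Chen, Du, Kopelowitz, Pettie, and Plosk proved that a \emph{memoryless} protocol cannot have optimal latency both in expectation and with high probability. They expected their lower bounds to extend to protocols with memory. We show that their trade-off bound does not extend, and we determine what replaces it.

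\begin{description}
\item[Tight Trade-offs.] Suppose latency $nR(n)$ is required with high probability, where $R(n)\ge\log^{2+\epsilon}n$ satisfies mild monotonicity conditions. The optimal expected latency is
\[
\Theta\left(\frac{n\log^2 n}{\log R\cdot\log\log n}\right)\text{ without memory,}\qquad
\Theta\left(\frac{n\log^2 n}{\log^2 R\cdot\log\log n}\right)\text{ with memory,}
\]
for $R$ up to $n^{1/100}$ and $2^{O(\sqrt{\log n})}$, respectively. One bit of memory beyond the clock suffices. The lower bounds use an oblivious adversary, and the upper bounds hold against an adaptive one.

\item[Lower Bounds for Every $n$.] The known lower bound on expected latency applies to infinitely many $n$. Against an adaptive adversary, we prove that for \emph{every} large $n$ the expected latency is $\Omega(n\log n/\log\log n)$ without memory and $\Omega(n\log\log n/\log\log\log n)$ with memory. One protocol attains the latter bound for infinitely many $n$. At these sizes, memory reduces the overhead exponentially.
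\end{description}
\end{abstract}

\section{Introduction}

In \CR{}, each of $n$ parties needs a shared resource for one time slot. A party succeeds, and leaves, when it is the only one to make an attempt in some slot. Its \emph{latency} is the time from wake-up to success. We use the \LocalClock{} model of Cai et al.~\cite{CCD+26}, whose main features are as follows.

\begin{description}
\item[Knowledge.] The parties run the same randomized protocol and do not know $n$. Each knows its \emph{age}, the time since its own wake-up.
\item[Feedback.] Protocols are \emph{acknowledgment-based}: a party learns only whether its own attempts succeed.
\item[Adversary.] An \emph{oblivious} adversary fixes the wake-up times in advance. An \emph{adaptive} adversary chooses them while watching the execution.
\item[Memory.] A protocol is \emph{memoryless} if its attempts at different ages are independent. The standard protocols with memory are the \emph{windowed} ones, such as Binary Exponential Backoff (BEB). They divide the ages into windows and attempt once, uniformly at random, in each window.
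\end{description}

\paragraph{Prior Work.}
De Marco, Kowalski, and Stachowiak~\cite{DS17,DKS22} gave a memoryless protocol with latency $O(n\log^2n/\log\log n)$ with high probability, and ruled out $o(n\log n/(\log\log n)^2)$ for all protocols. Cai et al.~\cite[Theorem 1.4]{CCD+26} showed that this upper bound is optimal among memoryless protocols, and that the optimal expected latency in that class is $\Theta(n\log n/\log\log n)$. They also found that the two objectives conflict. A memoryless protocol with latency $n\log^{O(1)}n$ with high probability cannot have expected latency $o(n\log^2n/(\log\log n)^2)$~\cite[Theorem 1.5]{CCD+26}.

Their paper closes with the belief that all of these lower bounds hold for arbitrary protocols~\cite[Section 7]{CCD+26}. It also observes that the bounds concern infinitely many $n$, so they do not exclude latency $O(n\log\log\log n)$ on a sparse set of sizes~\cite[Appendix A]{CCD+26}.

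Bender et al.~\cite{BFH+05} analyzed particular windowed protocols, and noted that their memoryless counterparts can behave differently. For adversarial streams with burst size $n$, they showed that BEB is stable at arrival rate $O(1/\log n)$ and unstable at rate $\Omega(\log\log n/\log n)$. We know of no earlier result in the present model showing that a protocol with memory asymptotically outperforms \emph{all} memoryless protocols.

\begin{question}
Which combinations of expected and high-probability latency are achievable? How well can a protocol do on its best values of $n$? Does memory change the answers?
\end{question}

\subsection{New Results}

We write $\Lexp(n)$ for a protocol's worst-case expected latency, and $\Lwhp(n)$ for the latency it guarantees with probability $1-n^{-2}$. We write $\log$ for $\log_2$.

\paragraph{The Trade-off.}
Our first theorem gives matching bounds for both classes of protocols.

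\begin{theorem}\label{thm:tradeoff}
Let $\gamma=1$ for the class of memoryless protocols and $\gamma=2$ for the class of all protocols. Fix $\epsilon>0$ and a nondecreasing function $R$ with $\log^{2+\epsilon}n\le R(n)\le n^{1/100}$ for large $n$. Define
\[
E_\gamma(n)=\frac{n\log^2n}{(\log R(n))^{\gamma}\,\log\log n}.
\]
\begin{enumerate}
\item If a protocol in the class has $\Lwhp(n)\le nR(n)$ for all large $n$, then $\Lexp(n)\ge cE_\gamma(n)$ for all large $n$. Here $c>0$ is an absolute constant, and both latencies may be measured against oblivious adversaries.
\item Suppose also that $\log n/(\log R(n))^\gamma$ is eventually nondecreasing. Then some protocol in the class has $\Lwhp(n)\le nR(n)$ for all large $n$ and $\Lexp(n)=O(E_\gamma(n))$, against adaptive adversaries. For $\gamma=2$ this protocol is windowed.
\end{enumerate}
\end{theorem}

For $\gamma=2$, the extra hypothesis in Part 2 confines $R$ to $2^{O(\sqrt{\log n})}$. Substituting $R=\log^Cn$, $R=n^\delta$, and $R=2^{\delta\sqrt{\log n}}$ gives the following.

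\begin{corollary}\label{cor:ends}
The following hold against either kind of adversary.
\begin{enumerate}
\item Subject to $\Lwhp(n)=n\log^{O(1)}n$, the optimal expected latency is $\Theta(n\log^2n/(\log\log n)^2)$ without memory and $\Theta(n\log^2n/(\log\log n)^3)$ with memory.
\item Suppose $\Lexp(n)=O(n\log n/\log\log n)$. Then for some $\delta>0$ and infinitely many $n$, $\Lwhp(n)$ exceeds $n^{1+\delta}$ if the protocol is memoryless, and exceeds $n2^{\delta\sqrt{\log n}}$ in general. Conversely, for every $\delta>0$, each bound is achievable in its class together with $\Lexp(n)=O(n\log n/\log\log n)$.
\end{enumerate}
\end{corollary}

Thus Theorem 1.5 of~\cite{CCD+26} is tight for memoryless protocols and \emph{false} for protocols with memory. In Part 2 the gap between the classes is polynomial in $n$. We also show that windowed BEB attains the general bound of Part 2, up to the constant in the exponent (Corollary~\ref{cor:beb}).

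\paragraph{Bounds for Every $n$.}
Our second theorem determines how much a protocol can gain by favoring a sparse set of sizes.

\begin{theorem}\label{thm:every}
Against adaptive adversaries, the following hold for an absolute constant $c>0$.
\begin{enumerate}
\item Every memoryless protocol has $\Lexp(n)\ge cn\log n/\log\log n$ for all large $n$.
\item Every protocol has $\Lexp(n)\ge cn\log\log n/\log\log\log n$ for all large $n$.
\item Some windowed protocol has $\Lexp(n)=O(n\log\log n/\log\log\log n)$ for all $n$ of the form $2^{2^{2^k}}$, $k\ge1$.
\end{enumerate}
\end{theorem}

Part 1 matches the upper bound of~\cite{CCD+26} at every size. Part 2 excludes the sparse $O(n\log\log\log n)$ scenario above, for expected latency against an adaptive adversary. The function in Parts 2 and 3 is also the optimal makespan of monotone windowed backoff on a synchronized batch~\cite{BFH+05}. That is a different problem, for which non-monotone protocols achieve $O(n)$.

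\subsection{Organization}

Section~\ref{sec:overview} outlines the proofs and Section~\ref{sec:model} fixes notation. The lower bounds of Theorems~\ref{thm:tradeoff} and~\ref{thm:every} are in Sections~\ref{sec:lb} and~\ref{sec:every}. Section~\ref{sec:ub} contains all the protocols, and Section~\ref{sec:conclusion} lists open problems.

\section{Technical Overview}\label{sec:overview}

\paragraph{Why Memory Helps.}
Consider a period in which others use a fraction $R^{-\Omega(1)}$ of the slots. A memoryless party that expects to make $K$ attempts stays silent with probability about $e^{-K}$, however quiet the channel is. A party that makes exactly $K$ attempts fails with probability $R^{-\Omega(K)}$. Failure probability $n^{-2}$ therefore costs $\log n$ attempts in the first case and $\log n/\log R$ in the second.

As in~\cite{DKS22}, this cost is paid at each of $\log n/\log R$ scales. As in~\cite{CCD+26}, $k$ attempts per party should then produce a jam of length $nk/\log\log n$. The difficulty is to sustain the jam when a party's attempts are correlated. Each success cancels future attempts, which may open further slots.

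\paragraph{The Oblivious Adversary.}
We replace the number of attempts by an expansion parameter. Suppose that randomly timed parties rarely hit some small set $S$ of slots. By leaving a random union of translates of $S$ open and blocking everything else, the adversary can violate the high-probability guarantee. Hence every small set is hit by many parties.

On the other hand, each success can be traced back to a connected set $S$ of successful slots that is hit by at most $|S|$ parties. Expansion makes such sets rare. To avoid counting large sets we pass to one of intermediate size, an idea of Aizenman and Lebowitz~\cite{AL88} from bootstrap percolation.

\paragraph{The Adaptive Adversary.}
An adaptive adversary needs no expansion, since it can repair the damage caused by each success. It turns any $k$ attempts into a jam of length $\Omega(nk/\log k)$. Finite expected latency for just \emph{two} parties already forces $\Omega(\log x)$ attempts by age $x$ without memory, and $\Omega(\log\log x)$ with memory.

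\section{Models, Metrics, and Basic Tools}\label{sec:model}

\paragraph{Protocols.}
A protocol $\calD$ is the distribution of a \emph{schedule} $X\subseteq\{1,2,\ldots\}$. A party $u$ woken at time $t_u\ge0$ draws an independent schedule $X^{(u)}$ and attempts in the slots $t_u+X^{(u)}$ until it succeeds, in slot $\suc(u)$. Its latency is $\suc(u)-t_u$. Intervals consist of integers, and $X[x]=X\cap[1,x]$. For sets of integers, $S-Y=\{z-y:z\in S,\ y\in Y\}$.

For a memoryless protocol we write $p(x)=\Pr[x\in X]$. A windowed party stores one bit, recording whether it has attempted in the current window. If it has not, and $i$ slots of the window remain, it attempts with probability $1/i$.

\paragraph{Adversaries and Histories.}
Adversaries may be randomized. An adaptive adversary chooses the wake-ups at time $t$ after seeing all attempts before slot $t$. It does not see future attempts. The history $H_t$ consists of the wake-ups up to time $t$ and all schedules restricted to slots before $t$. Given $H_t$, the remainders of the schedules are independent, each distributed according to $\calD$ conditioned on its own past.

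\paragraph{Latency.}
An $n$-party adversary wakes at most $n$ parties, indexed in order of wake-up. A party that is never woken has latency $0$. Taking the worst case over such adversaries and all indices, $\Lexp(n)$ is the supremum of the expected latency, and $\Lwhp(n)$ is the least bound exceeded with probability at most $n^{-2}$. Both quantities are at least as large for adaptive adversaries as for oblivious ones.

\paragraph{Standard Inequalities.}
We use $1-x\ge4^{-x}$ for $x\in[0,1/2]$. Let $Z$ have mean $\mu$ and be a sum of independent $[0,1]$-valued variables, or the sum of a $[0,1]$-valued function over a Poisson process. The Chernoff bounds give $\Pr[Z\le\mu/2]\le e^{-\mu/8}$, and $\Pr[Z\ge2\mu']\le e^{-\mu'/3}$ for $\mu'\ge\mu$. If $Z$ is Poisson, then $\Pr[Z\le1]=(1+\mu)e^{-\mu}\le2e^{-\mu/2}$.

\paragraph{Poisson Streams.}
In the lower bounds, $\calD$ is fixed, $n$ is sufficiently large, and $a=\lfloor\sqrt n\rfloor$. The \emph{stream of rate $\lambda$} wakes an independent Poisson$(\lambda)$ number of \emph{regular} parties at each time in $[0,T)$, where
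\[
T=\lfloor n/(4\lambda)\rfloor.
\]
With probability $1-o(1)$ there are at most $n/3$ regular parties.

Given a cap $Q$, let $Y$ consist of the first $Q$ elements of $X[a]$, or all of them if there are fewer. A regular party $v$ \emph{covers} the slots $t_v+Y^{(v)}$, whether or not it survives to use them. For a fixed $S\subseteq(a,T]$,
\begin{equation}\label{eq:cover}
\text{the number of parties covering some slot of $S$ is Poisson with mean }\lambda\,\E|S-Y|.
\end{equation}

Along with a stream we always wake $\lfloor n/2\rfloor$ \emph{victims} at time $0$. This lets us bound latency by counting successes.

\begin{lemma}\label{lem:victims}
Consider an adversary with no budget that wakes the victims. Suppose that, with probability at least $3/4$, it wakes at most $n/2$ other parties and there are at most $n/8$ successes in $[1,T]$. Then under some $n$-party adversary of the same kind, a fixed party has latency greater than $T$ with probability at least $1/2$. In particular $\Lexp(n)\ge T/2$.
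\end{lemma}

\begin{proof}
Stop the wake-ups when the budget runs out. This has no effect on the stated event. The expected fraction of victims still waiting after slot $T$ is at least $\frac34\bigl(1-\frac{n/8}{\lfloor n/2\rfloor}\bigr)\ge\frac12$.
\end{proof}

\section{Lower Bounds for the Trade-off}\label{sec:lb}

This section proves Theorem~\ref{thm:tradeoff}(1). All adversaries in it are oblivious. Let $d$ be the least age with $\Pr[d\in X]>0$. Subtracting $d-1$ from every age shifts each execution and lowers every latency by $d-1$. We may therefore assume $\eta=\Pr[1\in X]>0$. Set
\[
\Lambda=\lceil\ln n\rceil,\qquad Q=\Lambda^4,\qquad M=\Lambda^7,\qquad
\bar R=\lceil\max\{R(n),\Lambda^3\}\rceil .
\]
Then $\bar R\le n^{1/50}$ and $\ln\bar R\le2\ln R(n)$. The set $Y$ is defined with the cap $Q$.

To \emph{flood} slot $t$, the adversary wakes $\Lambda^2$ parties at time $t-1$. The flood \emph{works} if at least two of them attempt in slot $t$. It fails with probability at most $(1+\Lambda^2)(1-\eta)^{\Lambda^2-1}\le n^{-10}$.

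We apply the high-probability guarantee at $J=\lfloor\ln n/(25\ln\bar R)\rfloor\ge\ln n/(50\ln\bar R)$ scales. For $0\le j<J$, define
\[
m_j=\lceil n^{1/4}\rceil\bar R^{5j},\qquad \alpha_j=\lfloor m_j/\Lambda^{10}\rfloor,\qquad \beta_j=m_j\bar R .
\]
We have $\beta_j\le2n^{9/20}\le a$, and $\beta_j\le\alpha_{j+1}$ because $\bar R^4\ge\Lambda^{10}$. Since $R$ is nondecreasing, the hypothesis of the theorem gives
\begin{equation}\label{eq:guarantee}
\Pr[\text{latency of }u>\beta_j]\le m_j^{-2}\quad\text{for every $m_j$-party adversary and every party $u$.}
\end{equation}

\begin{definition}[Expansion]
The protocol is \emph{$k$-expanding} if $\E|S-Y|\ge k|S|$ for every set $S$ of at most $M$ integers.
\end{definition}

\subsection{Reliable Protocols Expand}

The two lemmas here assume $\E|Y|\le\Lambda^3$. The opposite case is handled directly in Section~\ref{sec:finish}.

\begin{lemma}\label{lem:expand}
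If $\E|Y|\le\Lambda^3$, then the protocol is $k$-expanding for $k=\ln^2n/(1600\ln^2\bar R)$.
\end{lemma}

\begin{proof}
Fix a nonempty $S$ with $|S|\le M$. Fix also a scale $j$, and drop its subscript. Let $\kappa=\ln n/(16\ln\bar R)$ and $A=S-[1,\alpha]$. Call a schedule $X$ \emph{bad} if
\[
|(S-X[\beta])\setminus A|<\kappa|S|.
\]
We first show that $\Pr[X\text{ is bad}]\le4n^{-1/4}$.

The adversary draws a random set $G$ of integers. It contains $A$, and contains each other integer independently with probability $\bar R^{-4/|S|}$. Let
\[
F=\{t\in[1,\beta]:S-t\subseteq G\}.
\]
The adversary wakes a party $u^*$ at time $0$. If $|F|\le8m/\Lambda^3$, it also floods every slot of $F$. It uses at most $1+8m/\Lambda\le m$ parties.

Suppose $u^*$ draws a particular bad schedule $X$. The event $X[\beta]\subseteq F$ is the same as $S-X[\beta]\subseteq G$, so it has probability at least $\bar R^{-4\kappa}=n^{-1/4}$. Condition on this event. Then $G$ contains $A'=A\cup(S-X[\beta])$, where $|A'|\le(\alpha+\kappa)M$, and the other integers remain independent.

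Since $\sum_{t\in\mathbb Z}|(S-t)\cap A'|=|S||A'|$, at most $2|A'|$ values of $t$ have more than half of $S-t$ inside $A'$. Every other $t$ belongs to $F$ with probability at most $\bar R^{-2}$. The conditional expectation of $|F|$ is therefore at most
\[
2(\alpha+\kappa)M+\beta/\bar R^2\le 2m/\Lambda^3+2\Lambda^8+m/\Lambda^3\le4m/\Lambda^3.
\]
So $F$ is flooded with conditional probability at least $1/2$. The floods then all work with probability at least $1/2$, in which case $u^*$ fails through age $\beta$. By~\eqref{eq:guarantee},
\[
\tfrac14n^{-1/4}\Pr[X\text{ is bad}]\le m^{-2}\le n^{-1/2},
\]
as claimed.

By Markov's inequality, $\Pr[Y\ne X[a]]\le\Pr[|Y|=Q]\le1/\Lambda$. Hence, with probability at least $1/2$, we have $Y=X[a]$ and $X$ is bad at no scale. The sets $(S-X[\beta_j])\setminus(S-[1,\alpha_j])$ are disjoint because $\beta_j\le\alpha_{j+1}$, and they all lie in $S-X[a]$. Thus $\E|S-Y|\ge J\kappa|S|/2\ge k|S|$.
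\end{proof}

For memoryless protocols we gain a factor of $\ln\bar R$. Flooding the ages of large probability, as in the next proof, is an idea from~\cite{CCD+26}.

\begin{lemma}\label{lem:expand-memoryless}
If the protocol is memoryless and $\E|Y|\le\Lambda^3$, then it is $k$-expanding for $k=\ln^2n/(500\ln\bar R)$.
\end{lemma}

\begin{proof}
Let $Z=|X[a]|$ and $s=\E Z$, so that $\operatorname{Var}Z\le s$. Markov's inequality gives $\Pr[Z\ge Q/4]=\Pr[|Y|\ge Q/4]\le4/\Lambda$. By Chebyshev's inequality this forces $s\le Q/2$. Consequently
\begin{equation}\label{eq:excess}
\E\max\{Z-Q,0\}\le\frac{\E(Z-s)^2}{Q-s}\le1.
\end{equation}

Define $p'(x)=p(x)$ if $x\in[1,a]$ and $p(x)\le1/M$, and $p'(x)=0$ for all other integers $x$. At most $QM$ ages in $[1,a]$ have $p(x)>1/M$. For a scale $j$, wake $u^*$ at time $0$, and flood these ages together with $[1,\alpha_j]$. This takes at most $1+(QM+\alpha_j)\Lambda^2\le m_j$ parties.

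Let $s_j=\sum_{\alpha_j<x\le\beta_j}p'(x)$. With probability at least $4^{-s_j}/2$, the floods work and $u^*$ attempts in no other slot up to $\beta_j$. By~\eqref{eq:guarantee}, $s_j\ge\log_4(m_j^2/2)\ge\frac14\ln n$. The scales are disjoint, so $\sum_xp'(x)\ge\frac14J\ln n$.

Now let $|S|\le M$. For each integer $y$, the sum $q_y=\sum_{z\in S}p'(z-y)$ is at most $1$. Hence $\Pr[y\in S-X[a]]\ge1-e^{-q_y}\ge q_y/2$. Summing over $y$ gives $\E|S-X[a]|\ge\frac18|S|J\ln n$. Deleting one age removes at most $|S|$ elements from the difference set, so~\eqref{eq:excess} yields $\E|S-Y|\ge(\frac18J\ln n-1)|S|\ge k|S|$.
\end{proof}

\subsection{Construction of the Adversary}

\begin{lemma}\label{lem:jam}
If the protocol is $k$-expanding with $1\le k\le\Lambda^2$, then $\Lexp(n)\ge\frac12\lfloor nk/(96\ln\Lambda)\rfloor$.
\end{lemma}

\begin{proof}
Wake the victims, flood $[1,a]$, and run the stream of rate $\lambda=24(\ln\Lambda)/k$. Then $T=\lfloor nk/(96\ln\Lambda)\rfloor\le n\Lambda^2$. The floods use $o(n)$ parties, and all work with probability $1-o(1)$. By Lemma~\ref{lem:victims}, it suffices to show that $[1,T]$ contains at most $n/8$ successes with probability $1-o(1)$.

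\medskip\noindent\emph{Step 1: Witnesses.}
A \emph{witness} is a rooted ordered tree whose vertices are distinct slots in $(a,T]$ and whose edges are labeled by distinct regular parties, such that
\begin{itemize}
\item the party on each edge covers both endpoints, and
\item apart from these parties, at most one regular party covers a vertex of the tree.
\end{itemize}
Its \emph{size} is its number of vertices. This definition involves only the wake-up times and the sets $Y^{(v)}$.

Suppose the floods work, and let $z\le T$ be a successful slot. Then $z>a$. Every regular party $v$ covering $z$ has $\suc(v)\le z$, since otherwise it would collide with the winner of $z$. Moreover, $v$ covers $\suc(v)$, because $Y^{(v)}$ is an initial segment of $X^{(v)}$.

For a successful slot $t\le T$, let $S(t)$ be the smallest set that contains $t$ and contains $\suc(v)$ whenever $v$ covers one of its elements. Explore $S(t)$ starting from $t$. When a party $v$ covering the current slot leads to a new slot $\suc(v)$, attach that slot by an edge labeled $v$. Every party covering a vertex is the winner of some vertex. Since each slot has one winner, this party either labels an edge or is the winner of $t$. We have obtained a witness with root $t$ and vertex set $S(t)$.

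\medskip\noindent\emph{Step 2: Counting witnesses.}
The regular parties form a Poisson process on the finite set of types $(t_v,Y^{(v)})$. Let $\nu$ be its intensity. We use the Mecke formula~\cite[Chapter 4]{LP17} in the following form. The expected number of $r$-tuples of distinct points of types $x_1,\ldots,x_r$, such that the remaining points have a given property, equals $\prod_i\nu(x_i)$ times the probability that the whole process has that property.

Fix a root $t$ and a size $r+1\le M$. There are at most $4^r$ tree shapes. Choose the labels from the root downwards. The types covering a given parent have total intensity at most $\lambda Q$, and each allows at most $Q$ choices for the child. Once the vertex set is fixed, \eqref{eq:cover} and expansion show that it is covered by at most one further party with probability at most $2e^{-\lambda k(r+1)/2}=2\Lambda^{-12(r+1)}$. Since $4\lambda Q^2\le\Lambda^{10}$, the expected number of these witnesses is at most
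\begin{equation}\label{eq:witness}
(4\lambda Q^2)^r\cdot2\Lambda^{-12(r+1)}\le2\Lambda^{-12-2r}.
\end{equation}

\medskip\noindent\emph{Step 3: Excluding large sets.}
With probability $1-o(1)$, the floods work and the following all hold.
\begin{enumerate}
\item[(i)] No slot is covered by more than $2\Lambda^5$ parties. This is a Chernoff bound, as $\lambda Q\le\Lambda^5$.
\item[(ii)] No witness has size in $(\Lambda,M]$. By~\eqref{eq:witness}, this fails with probability at most $T\Lambda^{-2\Lambda}=o(1)$.
\item[(iii)] There are at most $n/8$ witnesses of size at most $\Lambda$. By~\eqref{eq:witness}, their expected number is at most $4T\Lambda^{-12}=o(n)$.
\end{enumerate}
Assume these events, and suppose $t\le T$ is the first successful slot with $|S(t)|>\Lambda$. The set $S(t)$ is contained in the union of $\{t\}$ and the sets $S(\suc(v))$, over parties $v$ that cover $t$ and have $\suc(v)<t$. Each of those sets has size at most $\Lambda$. By (i), $|S(t)|\le1+2\Lambda^6\le M$, contradicting (ii). So every successful slot in $[1,T]$ is the root of a witness of size at most $\Lambda$, and (iii) completes the proof.
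\end{proof}

\subsection{Proof of Theorem~\ref{thm:tradeoff}(1)}\label{sec:finish}

\begin{proof}
Suppose first that $\E|Y|>\Lambda^3$. Wake the victims, flood $[1,a]$, and run the stream of rate $10/\Lambda^2$, for which $T=\lfloor n\Lambda^2/40\rfloor$. By~\eqref{eq:cover}, each slot in $(a,T]$ is covered at least twice, except with probability $2e^{-5\Lambda}\le2n^{-5}$. If this holds for all these slots and the floods work, no slot up to $T$ can be the first success. Lemma~\ref{lem:victims} gives $\Lexp(n)=\Omega(n\log^2n)$, which is more than we need.

Otherwise, Lemma~\ref{lem:expand} or Lemma~\ref{lem:expand-memoryless} gives expansion $k=\Omega(\log^2n/(\log R(n))^\gamma)$. In both cases $1\le k\le\Lambda^2$, since $\bar R\le n^{1/50}$. Lemma~\ref{lem:jam} then gives $\Lexp(n)=\Omega(E_\gamma(n))$. All implied constants are absolute.
\end{proof}

\section{Lower Bounds for Every $n$}\label{sec:every}

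We now prove Theorem~\ref{thm:every}(1,2). No high-probability guarantee is assumed.

\subsection{An Adversary That Repairs}

\begin{lemma}\label{lem:adaptive}
Let $k=k(n)$ be an integer tending to infinity, and suppose $\Pr[|X[a]|\ge k]\ge1/2$ for all large $n$. Against adaptive adversaries, $\Lexp(n)\ge\frac12\lfloor nk/(1024\ln k)\rfloor$ for all large $n$.
\end{lemma}

\begin{proof}
Let $d$ be the least age with $\eta=\Pr[d\in X]>0$. Define $Y$ with the cap $k$, so that $\E|Y|\ge k/2$. Set $\ell=64\ln k$ and $\lambda=4\ell/k$. Wake the victims and run the stream of rate $\lambda$, for which $T=\lfloor nk/(1024\ln k)\rfloor$.

For $t\in[d,T]$ and a regular party $v$ with $t_v\le t-d$, let $q_v(t)$ be the probability that $v$ covers $t$, given its own schedule before slot $t-d$. Parties woken later do not cover $t$. Define
\[
\hat\sigma[t]=\sum_vq_v(t),\qquad \sigma[t]=\sum_{v:\ \suc(v)\ge t-d}q_v(t).
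\]
The adversary can compute $\sigma[t]$ at time $t-d$. If $\sigma[t]<\ell/2$, it \emph{repairs} slot $t$ by waking $\lceil\ell/\eta\rceil$ extra parties at time $t-d$.

\medskip\noindent\emph{Successes are rare.}
No attempts occur before slot $d$. For $t\in[d,T]$, let $N_t$ count the regular parties that cover $t$ and have $\suc(v)\ge t-d$, together with the extra parties woken at $t-d$ that attempt at $t$. Given $H_{t-d}$, this is a sum of independent indicators with mean at least $\ell/2$. At most $d$ parties leave in the slots $[t-d,t)$, so a success at $t$ requires $N_t\le d+1\le\ell/4$. This has probability at most $e^{-\ell/16}=k^{-4}$. The expected number of successes in $[1,T]$ is thus at most $T/k^4=o(n)$.

\medskip\noindent\emph{Repairs are rare.}
For $t\in(a,T]$, the quantity $\hat\sigma[t]$ is the sum of a $[0,1]$-valued function over the Poisson process of regular parties. Its mean is $\lambda\E|Y|\ge2\ell$, so $\Pr[\hat\sigma[t]<\ell]\le k^{-16}$.

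The event $\suc(v)<t-d$ is determined by $H_{t-d}$, and $q_v(t)=\Pr[v\text{ covers }t\mid H_{t-d}]$. Since a party covers at most $k$ slots,
\[
\E\sum_{t=d}^{T}(\hat\sigma[t]-\sigma[t])
=\E\,\bigl|\{(v,t):t\le T,\ v\text{ covers }t,\ \suc(v)<t-d\}\bigr|
\le k\cdot\frac{T}{k^4}.
\]
A repaired slot $t>a$ has either $\hat\sigma[t]<\ell$ or $\hat\sigma[t]-\sigma[t]>\ell/2$. The expected number of extra parties is therefore at most
\[
\frac{2\ell}{\eta}\left(a+\frac{T}{k^{16}}+\frac{2T}{\ell k^3}\right)=o(n),
\]
where we used $k\le a$, $T\le nk$, and $k\to\infty$. Markov's inequality and Lemma~\ref{lem:victims} finish the proof.
\end{proof}

\subsection{Attempts Forced by Two Parties}

\begin{proof}[Proof of Theorem~\ref{thm:every}(1,2)]
We may assume $E_0=\Lexp(2)<\infty$, since $\Lexp$ is nondecreasing. Wake two parties together. If their schedules agree through age $x$, neither has succeeded by then. By Markov's inequality,
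\begin{equation}\label{eq:collision}
\sum_{A\subseteq[1,x]}\Pr[X[x]=A]^2\le E_0/x.
\end{equation}

\noindent\emph{Part 1.}
Let $s=\E|X[a]|$. For a memoryless protocol and $x=a$, the left side of~\eqref{eq:collision} equals
\[
\prod_{i\le a}\bigl(1-2p(i)(1-p(i))\bigr)\ge16^{-s}.
\]
Thus $s\ge\frac18\log n-O(1)$. By Chebyshev's inequality, Lemma~\ref{lem:adaptive} applies with $k=\lfloor\frac1{20}\log n\rfloor$.

\medskip\noindent\emph{Part 2.}
List $X$ in increasing order as $x_1,x_2,\ldots$, with missing terms equal to $\infty$. Let $b_j=b^{3^j}$ for an integer $b\ge2$. Consider the event that $j$ is the first index with $x_j>b_j$. On this event $X[b_j]=\{x_1,\ldots,x_{j-1}\}$, which takes at most $b_1\cdots b_{j-1}\le b_j^{1/2}$ values. By the Cauchy--Schwarz inequality and~\eqref{eq:collision}, the event has probability at most
\[
\bigl(b_j^{1/2}\cdot E_0/b_j\bigr)^{1/2}=E_0^{1/2}b_j^{-1/4}.
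\]
Choose the constant $b$ so that these bounds sum to at most $1/2$. Then with probability at least $1/2$, we have $x_j\le b_j$ for all $j$. For $k=\lfloor\frac12\log\log n\rfloor$ and large $n$ we have $b_k\le a$, so Lemma~\ref{lem:adaptive} applies.
\end{proof}

\section{Upper Bounds}\label{sec:ub}

Throughout this section the adversary is adaptive and wakes at most $n$ parties. We bound the latency of an arbitrary party $u^*$.

\subsection{Busy Slots}

Call a protocol \emph{tame} if it is memoryless with all $p(x)\le1/2$, or windowed with window lengths satisfying $\sum_i1/w_i<\infty$. A number $U\ge4$ is a \emph{load bound for length $r$} if every $r$ consecutive ages have total probability at most $U$ (in the memoryless case) or meet at most $U$ windows (in the windowed case). A slot is \emph{busy} if some party attempts in it.

The next lemma uses the split by contention level from~\cite[Section 6]{CCD+26}, with a single inequality in place of the counter game.

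\begin{lemma}\label{lem:busy}
For each tame protocol there is a constant $C_0$ with the following property. If $U$ is a load bound for length $r$, then given any history, the expected number of busy slots among the next $r$ is at most $C_0nU/\log U$.
\end{lemma}

\begin{proof}
Let $\pi_v(t)$ be the probability that $v$ attempts in slot $t$, given $H_t$. Let $\sigma=\sum_v\pi_v(t)$ and $\theta=\frac14\log U$. The slot is busy with conditional probability at most $\min\{1,\sigma\}$. If all $\pi_v(t)\le1/2$, it is successful with conditional probability at least $\sigma4^{-\sigma}$. Considering $\sigma\ge\theta$ and $\sigma<\theta$ separately, we obtain
\[
\Pr[t\text{ busy}\mid H_t]\le\frac{\sigma}{\theta}+4^\theta\Pr[t\text{ successful}\mid H_t]+|\{v:\pi_v(t)>1/2\}|.
\]
Sum over the $r$ slots and take expectations. The first term contributes at most $nU/\theta$. The second contributes at most $n\sqrt U$, since there are at most $n$ successes.

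The third term vanishes for memoryless protocols. In a windowed protocol, $\pi_v(t)>1/2$ only if $v$ reaches the last slot of a window without having attempted in it. This happens at most once in the current window, and with probability at most $1/w$ in each later window of length $w$. The contribution is at most $n(1+\sum_i1/w_i)$.
\end{proof}

\begin{lemma}\label{lem:window}
In a tame windowed protocol, condition on a history in which $u^*$ is about to begin a window of length $w$.
\begin{enumerate}
\item The probability that $u^*$ collides in this window, with other parties having used at most $b$ of its slots up to and including the collision, is at most $b/w$.
\item If $U$ is a load bound for length $w$, then $u^*$ collides with probability at most $C_0nU/(w\log U)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix all randomness except the slot $z$ that $u^*$ picks in this window. Let $B$ be the set of slots of the window in which other parties attempt when $z$ is the last slot. For any choice of $z$, the other parties behave in the same way up to and including slot $z$. Hence $u^*$ collides exactly when $z\in B$. The event in Part 1 requires $z$ to be among the first $b$ elements of $B$, which proves that part.

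For Part 2, the collision probability is $\E|B|/w$. Conditioning on $z$ being the last slot changes the values of $\pi_{u^*}$ to $0,\ldots,0,1$ and leaves the laws of the other schedules unchanged. The proof of Lemma~\ref{lem:busy} still applies and bounds $\E|B|$.
\end{proof}

\begin{corollary}\label{cor:beb}
Windowed BEB, with window lengths $1,2,4,\ldots$, has $\Lexp(n)=O(n\log n/\log\log n)$ and $\Lwhp(n)\le n2^{O(\sqrt{\log n})}$.
\end{corollary}

\begin{proof}
For $w\ge2$, the number $\log w+3$ is a load bound for length $w$. By Lemma~\ref{lem:window}(2), there is a power of two $w_0=O(n\log n/\log\log n)$ such that the window of length $2^iw_0$ fails with conditional probability at most $2^{-2-i/2}$, for every $i\ge0$. The expected latency is thus $O(w_0)$. The windows with $i\le\lceil3\sqrt{\log n}\rceil$ all fail with probability at most $n^{-2}$.
\end{proof}

\subsection{Protocols Attaining the Trade-off}

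\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}(2)]
Choose $\delta>0$ with $(2+\epsilon)(1-2\delta)>2$. \emph{Epoch $j$} consists of the ages $[2^j,2^{j+1})$. Let $K_j$ be the least power of two that is at least
\[
\Gamma j/(\log R(2^j))^\gamma,
\]
where $\Gamma\ge16/\delta^2$ is a constant. Choose $\Gamma$, and then $j_0\ge3$, so large that for $j\ge j_0$ the sequence $K_j$ is nondecreasing and $64\le K_j\le2^{j-1}$. The protocols are as follows.
\begin{description}
\item[Memoryless ($\gamma=1$).] In epoch $j\ge j_0$, attempt at each age with probability $K_j/2^j$. Make no earlier attempts.
\item[Windowed ($\gamma=2$).] Divide epoch $j\ge j_0$ into $K_j$ equal windows. The earlier ages form a single window.
\end{description}
Both are tame, since $K_j=O(j)$. For $i\ge j\ge j_0$, monotonicity of $R$ gives $K_i\le2(i/j)K_j$, and so $K_i/2^i\le2K_j/2^j$. Among any $2^j$ consecutive ages, the epochs from $j$ onward therefore contribute load at most $2K_j+2$. The earlier ages contribute at most $jK_j+1$. Hence $U_j=2jK_j$ is a load bound for length $2^j$.

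Fix a large $n$ and let $\rho=\log R(n)$. Let $f_j$ be the supremum, over histories in which $u^*$ reaches epoch $j$, of the conditional probability that it fails throughout that epoch.

\medskip\noindent\emph{Expected latency.}
Call an age \emph{early} if it lies in the first half of its window. In the memoryless case, call every age early. The number of early ages that $u^*$ schedules in epoch $j$ is binomial with mean at least $K_j/2$. It is below $K_j/4$ with probability at most $e^{-K_j/16}\le e^{-4}$.

At an early age, $u^*$ attempts with conditional probability at most $2K_j/2^j$, independently of the others. Its expected number of early collisions is thus at most $2K_j/2^j$ times the expected number of busy slots. If $u^*$ fails throughout the epoch, all its early attempts collide. Markov's inequality and Lemma~\ref{lem:busy} give, whenever $2^j\ge n$,
\[
f_j\le e^{-4}+\frac{8C_0nU_j}{2^j\log U_j}\le e^{-4}+\frac{32C_0\Gamma\,nj^2}{\rho^\gamma\,2^j\log j}.
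\]
The last term decreases with $j$. Let $j^*$ be least with $2^{j^*}\ge CE_\gamma(n)$, for a large constant $C$. Since $n\le E_\gamma(n)\le n\log^2n$, we have $\log n\le j^*\le2\log n$. It follows that $f_j\le1/4$ for all $j\ge j^*$. The expected latency is at most $2^{j^*}+\sum_{j\ge j^*}2^j4^{-(j-j^*)}=O(E_\gamma(n))$.

\medskip\noindent\emph{Latency with high probability.}
Consider the epochs with $nR(n)^{1-\delta}\le2^j\le nR(n)/2$. They all end by age $nR(n)$, and there are at least $\delta\rho/2$ of them. In each, $K_j\ge\Gamma\log n/\rho^\gamma$ and $U_j=O(\log^2n)$. By the choice of $\delta$,
\begin{equation}\label{eq:quiet}
8nU_j/2^j\le R(n)^{-\delta}=2^{-\delta\rho}.
\end{equation}

In the memoryless case, the contentions $\sum_v\pi_v(t)$ sum to at most $nU_j\le2^j/8$ over the epoch. At least half of its slots therefore have contention at most $1/2$. Whether $t$ is such a slot is determined by $H_t$. In each such slot $u^*$, if still present, succeeds with conditional probability at least $K_j/2^{j+1}$. So $f_j\le e^{-K_j/4}$, and all the chosen epochs fail with probability at most $\exp(-\Gamma\delta\log n/8)\le n^{-2}$.

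In the windowed case, the other parties use at most $nU_j$ slots of the epoch. In at least $K_j/2$ of the windows of $u^*$, they use at most $b=2nU_j/K_j$ slots. Take a union bound over sets of $K_j/2$ windows, and apply Lemma~\ref{lem:window}(1) to the windows of each set in order. With~\eqref{eq:quiet}, this gives
\[
f_j\le2^{K_j}\left(\frac{b}{2^j/K_j}\right)^{K_j/2}=\left(\frac{8nU_j}{2^j}\right)^{K_j/2}\le2^{-\delta\rho K_j/2}.
\]
All the chosen epochs fail with probability at most $n^{-\Gamma\delta^2/4}\le n^{-2}$.
\end{proof}

\subsection{A Protocol for a Sparse Set of Sizes}

A window that is much longer than necessary rarely fails, so the next one can afford to be much longer still. We use this to pass from one favored size to the next by repeated squaring.

\begin{proof}[Proof of Theorem~\ref{thm:every}(3)]
For $k\ge1$, let $n_k=2^{2^{2^k}}$ and $T_k=\lceil n_k2^k/k\rceil$. We must show $\Lexp(n_k)=O(T_k)$. The protocol runs stages $k=1,2,\ldots$ in order. Stage $k$ uses the window lengths
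\[
T_k2^{2^i},\qquad i=0,1,2,\ldots,
\]
as long as they are less than $2T_{k+1}$. Each length is used six times in a row. The lengths never decrease, and the protocol is tame. We record three properties.

\begin{enumerate}
\item[(a)] \emph{The stages before $k$ last $O(T_k)$ slots.} The distinct lengths in stage $h$ at least double, so that stage lasts at most $24T_{h+1}$ slots. The numbers $T_h$ also at least double.
\item[(b)] \emph{If a length in stage $k$ or later is $T_ky$, the next distinct length is at most $T_ky^2$.} In stage $h\ge k$, the length following $w$ is at most $w^2/T_h\le w^2/T_k$. This includes the step into stage $h+1$.
\item[(c)] \emph{For some constant $C\ge4$, each window length $w$ has load bound $C\log\log w$.} Stage $h$ has $O(2^h)$ windows. If $w$ occurs in stage $h$, the earlier stages contain $O(2^h)=O(\log\log w)$ windows. Stage $h$ contains $O(\log\log w)$ windows of length at most $w$. At most two longer windows meet any $w$ consecutive ages.
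\end{enumerate}

Let $n=n_k$. Since $\Lexp$ is nondecreasing, it suffices to treat large $k$. Consider a window of length $w=T_ky$ in stage $k$ or later, so that $y\ge2$. Its load bound $U=C\log\log w$ satisfies $U=O(2^ky^{1/4})$ and $\log U\ge k$. By Lemma~\ref{lem:window}(2), the window fails with conditional probability
\[
O\left(\frac{n_k2^ky^{1/4}}{kT_ky}\right)=O(y^{-3/4}).
\]
This is at most $y^{-1/2}$ once $y\ge y_0$, for an absolute constant $y_0\ge2$. All six windows of such a length then fail with probability at most $y^{-3}$.

Let $T_ky_1<T_ky_2<\cdots$ be the distinct lengths that are at least $T_ky_0$. By (a) and (b), $y_1\le y_0^2$ and all windows of length at most $T_ky_1$ end by age $O(T_k)$. Using (b) again, the later windows add at most
\[
\sum_{i\ge1}6T_ky_{i+1}\prod_{h\le i}y_h^{-3}\le6T_k\sum_{i\ge1}\prod_{h<i}y_h^{-3}\le6T_k\sum_{i\ge1}8^{-(i-1)}=O(T_k)
\]
to the expected latency, where the products start at $h=1$.
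\end{proof}

\section{Conclusion and Open Problems}\label{sec:conclusion}

In the ranges of Theorem~\ref{thm:tradeoff}, memory improves the optimal expected latency by a factor $\Theta(\log R)$, and no protocol gains asymptotically more than a windowed one. Our matching bounds do not cover $R\le\log^{2+o(1)}n$. For protocols with memory, they also do not cover $R=2^{\omega(\sqrt{\log n})}$. Our counterexample concerns the trade-off theorem of~\cite{CCD+26}. It does not contradict an extension of their two single-objective lower bounds, which concern infinitely many $n$.

The main question we leave is whether Theorem~\ref{thm:every}(1,2) holds against an oblivious adversary. Our oblivious construction obtains expansion from a high-probability guarantee, and a protocol designed for a sparse set of sizes need not offer one. A negative answer would separate the two kinds of adversary in this model.

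\end{document}
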